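# Plug-and-Play Control of DC Microgrid Clusters with Arbitrary RL Lines: Optimality of Linear Local Controllers for the Worst-Case L² Gain and the Exact Limit Set by Actuation Delay

Claude

*Autonomous unpublished manuscript*

**Technical Report, January 2027**

## Abstract

We study the best rejection of load disturbances that local controllers can guarantee on all clusters of dc microgrids (MGs), with any number of MGs, RL lines and passive buses. The guarantee is an $L^2$ gain from rest, up to a fixed additive cost per MG. Controllers are time-invariant and do not communicate, but they may be nonlinear, adaptive or discontinuous. The results are as follows.

- For nonlinear MGs, the finite-energy solutions of all clusters obey a given gain bound if and only if the MGs satisfy a passivity inequality with one common frequency multiplier. Necessity holds although each network is fixed and linear.
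- For linear averaged MGs with resistive loads, nonlinear control has no advantage. If some controllers guarantee a gain, and also bound voltages and commands with a cluster-independent gain, then linear controllers, possibly of infinite order, guarantee every larger gain.
- For the same MGs with a positive actuation delay, the optimal weighted voltage gain is an explicit Rayleigh quotient on the delay interval. It bounds all controllers with a cluster-independent voltage gain, and finite-order linear controllers approach it. It diverges as the physical losses vanish.

The proofs use a lattice of RL lines that carries one pulse past many MGs, convex duality, and commutant lifting.

## 1 Introduction

Plug-and-play (PnP) control requires that a regulator designed from local data work in any network to which its converter is connected. Line-independent regulators for grid-forming dc converters were given in [2]. Han et al. [1] treated clusters of MGs containing both a grid-forming and a grid-feeding converter, and described stabilizing gains by explicit inequalities. Such designs make each MG passive [3]. Later work optimizes performance under passivity constraints [4, 5], or relaxes the certificate with dynamic multipliers [6].

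These results do not say what the best PnP guarantee is. In particular, the lines of a cluster are constant, so an adaptive controller (see, e.g., [7]) might learn enough about them to outperform every passive design. For a single plant with time-invariant uncertainty, nonlinear control can indeed improve asymptotic robust performance [8]. The question matters most when commands are delayed, because delays and fast inner dynamics obstruct passivity [9, 10].

The available converse theorems do not answer it. Passivity is necessary for a linear device to be stable with all passive environments [11]. For nonlinear devices, the converse in [12] lets the environment range over a class of passive operators much larger than that of fixed circuits. Constant multipliers are exact against time-varying or nonlinear perturbations [13], and frequency-dependent ones are exact for linear plants with slowly varying perturbations [14]. Nonlinear controllers are known not to improve nominal $H^\infty$ performance [15]; see [16] for robust stabilization under unstructured uncertainty. Here the device is nonlinear, the objective is robust performance, and the uncertainty is a fixed circuit without transformers or switches.

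This paper makes three contributions.

(i) We give a necessary and sufficient multiplier condition for a cluster-independent gain bound on the finite-energy solutions of nonlinear MGs (Theorem 1). The new step is a cluster in which each MG sees a prescribed pulse only once, while the lines move energy between MGs at each frequency separately. The number of MGs takes the place of the time variation in [13, 14].

(ii) For linear MG models, we deduce that linear controllers are optimal among all local time-invariant controllers whose voltages and commands have a cluster-independent gain (Theorem 2).

(iii) For these models with an actuation delay, we compute the optimal weighted voltage gain exactly, over all such controllers with a cluster-independent voltage gain (Theorem 3).

Section 2 introduces the model. Sections 3, 4 and 5 prove the three theorems, and Section 6 evaluates the delay limit for the converters of [1].

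**Notation.** Signals are real and vanish for $t<0$. The Laplace transform of $f$ is $\hat f$, and $|\cdot|$ is the Euclidean norm. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and the real inner product, in time or in frequency with measure $d\omega/2\pi$. The spaces $H^2$ and $H^\infty$ are the Hardy spaces of the right half-plane. A nonzero element of either is nonzero almost everywhere on the imaginary axis. A function of frequency is called real if its values at $\pm\omega$ are conjugate.

## 2 DC MG Clusters with Delayed Grid-Forming/Feeding Converters

### 2.1 Electrical model of a single MG

We use the averaged model of [1] with an actuation delay $\tau\ge0$:

$$
\begin{aligned}
C\dot V&=I^V+I^C-GV+J,\\
L^m\dot I^m&=-V-R^mI^m+u^m(t-\tau),\qquad m\in\{V,C\}.
\end{aligned}\tag{1}
$$

The superscripts $V$ and $C$ refer to the grid-forming and grid-feeding converters. The variable $V$ is the bus voltage, $I^m$ is a filter current, $u=(u^V,u^C)$ is the command, and $J$ is the current entering the MG at its terminal. All parameters other than $\tau$ are positive.

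Variables are deviations from an operating point. Constant loads and sources are unrestricted and do not appear. Set

$$
Y^m(s)=\frac1{sL^m+R^m},\qquad Y_0=G+Y^V+Y^C,\qquad Z_0=\frac1{sC+Y_0}.
$$

Since $\operatorname{Re}(sC+Y_0)\ge G$ in the right half-plane, $Z_0\in H^\infty$ and (1) is stable.

### 2.2 Model of a cluster

A *type* fixes the parameters, operating point and controller of an MG. We consider a finite library of types.

A *cluster* is a finite graph whose nodes are $N\ge1$ MGs from the library and any number of passive buses. A passive bus has a positive capacitance and a positive conductance to ground. Each edge is a series RL line with positive resistance and inductance. Load variations $d=(d_1,\dots,d_N)$ act at the MG buses and are counted as injected currents.

The cluster starts at rest. Partition the nodal admittance matrix of the lines and passive buses, with index 1 for MG buses and index 2 for passive buses. Then

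$$
\hat d=\hat J+Y_{\rm net}\hat V,\qquad Y_{\rm net}=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}.\tag{2}
$$

In the closed right half-plane, the line admittances are bounded and the nodal matrix has positive semidefinite Hermitian part. Moreover, $|Y_{22}^{-1}|\le1/g_{\min}$, where $g_{\min}$ is the smallest passive-bus conductance. Hence

$$
Y_{\rm net}\in H^\infty,\qquad \operatorname{Re}\,v^*Y_{\rm net}(s)v\ge0\quad(v\in\mathbb C^N,\ \operatorname{Re}s\ge0).\tag{3}
$$

### 2.3 Local controllers and PnP gain

**Assumption 1.** Each controller produces a locally square-integrable $u$ causally from the signals $V,I^V,I^C,J$ of its own MG. It is time-invariant and stays at rest while these signals vanish. Every cluster has a solution on $[0,\infty)$ for every $d\in L^2$.

No linearity, continuity or finite memory is assumed. Time invariance implies that a trajectory of a controlled MG, delayed and padded with zeros, is again a trajectory.

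**Definition 1.** A local output $z$ has *PnP gain* $\gamma>0$ if there is $b\ge0$ such that every solution of every cluster with $d\in L^2$ satisfies

$$
\sum_{i=1}^N\|z_i\|^2\le\gamma^2\sum_{i=1}^N\|d_i\|^2+bN.\tag{4}
$$

The term $bN$ allows each controller a fixed cost, for instance for learning. Since (4) adds over connected components, restricting it to connected clusters changes nothing.

**Remark 1.** For $\tau=0$, the regulators of [1] give the grid-forming and grid-feeding converters the admittances

$$
\frac{(1-k_1^V)s+k_3^V}{s(sL^V+R^V-k_2^V)},\qquad
\frac{(1-k_1^C)s}{s^2L^C+(R^C-k_2^C)s+k_3^C}.
$$

The gain inequalities of [1] make both positive real. By (3), $V$ then has PnP gain $1/G$ with $b=0$.

## 3 Conditions for a PnP Gain of Nonlinear MGs

This section does not use (1). Let $\mathcal T$ be the set of square-integrable trajectories $(V,J,z)$ from rest of all types in the library. We use only that the trajectories of each type are closed under delays. A *finite-energy solution* assigns such a trajectory to each MG, with $d$ given by (2).

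### 3.1 Clusters carrying a travelling pulse

Fix $n\ge1$. A *cell* is a matrix function

$$
\mathcal Y(\omega)=\frac{\sigma}{j\omega+\epsilon}\left[\operatorname{diag}(a_1,\dots,a_n)-\frac{\beta(\omega)\beta(\omega)^*}{F(\omega)}\right],\tag{5}
$$

where

$$
\beta_k=a_ke^{j\omega h_k},\qquad
F=\sum_ka_k+\psi(\omega)+c(j\omega+\epsilon)^2,\qquad
\psi=\sum_l2\nu_l(1-\cos\omega t_l).
$$

The last sum is finite. The numbers $\sigma,\epsilon,c,a_k,\nu_l$ are positive and the delays $h_k,t_l$ are nonnegative. The real part of $F/(j\omega+\epsilon)$ is at least $c\epsilon$, so

$$
|F(\omega)|\ge c\epsilon^2.\tag{6}
$$

Let $\mathcal K$ be the convex cone of finite sums of cells, including zero. The next lemma shows that each element of $\mathcal K$ is the admittance met by a pulse travelling through a large cluster.

**Lemma 1.** *Suppose that (4) holds for all finite-energy solutions. Let $(V_k,J_k,z_k)\in\mathcal T$ for $k=1,\dots,n$, and stack these signals as $V,J,z$. Then*

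$$
\|z\|^2\le\gamma^2\|\hat J+\mathcal Y\hat V\|^2+bn\qquad\text{for all }\mathcal Y\in\mathcal K.\tag{7}
$$

*Proof.* For $\mathcal Y=0$, use $n$ isolated MGs. Otherwise, list all delays of all cells in $\mathcal Y$, with repetitions, as a vector $\eta\in\mathbb R^p$. Write $e(h)$ for the coordinate vector belonging to the entry $h$ of this list.

Take $M\ge3$ and sites $x\in\{0,\dots,M-1\}^p$, with addition modulo $M$. At each site place $n$ MGs. Let MG $(k,x)$ follow trajectory $k$ delayed by $\theta(x)=x\cdot\eta$. For each cell and each site $x$, add:

- a passive bus with shunt admittance $\sigma c(s+\epsilon)$;
- for each $k$, a line of admittance $\sigma a_k/(s+\epsilon)$ from this bus to MG $(k,x+e(h_k))$;
- for each $l$, a line of admittance $\sigma\nu_l/(s+\epsilon)$ from this bus to the passive bus of the same cell at $x+e(t_l)$.

This is a cluster with $N=nM^p$. Defining $d$ by (2) gives a finite-energy solution.

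To estimate $d$, give the passive bus of a cell at $x$ the trial voltage

$$
e^{-j\omega\theta(x)}\,\beta^*\hat V/F .
$$

Consider a node none of whose lines wraps around modulo $M$. If it is a passive bus, the definition of $F$ shows that Kirchhoff's current law holds there. If it is MG $(k,x)$, the current into its lines is $e^{-j\omega\theta(x)}(\mathcal Y\hat V)_k$.

The remaining nodes number $O(M^{p-1})$. By (6), the same identities hold at each of them with an error $O(|\hat V|)$, uniformly in $\omega$ and $M$. Let $\rho_1$ and $\rho_2$ collect these errors at MG buses and passive buses. The true line currents at the MG buses differ from $e^{-j\omega\theta(x)}\mathcal Y\hat V$ by

$$
\rho_1-Y_{12}Y_{22}^{-1}\rho_2 .
$$

Degrees and element values do not depend on $M$, so $Y_{12}Y_{22}^{-1}$ is uniformly bounded. Therefore

$$
\|d\|\le M^{p/2}\|\hat J+\mathcal Y\hat V\|+O(M^{(p-1)/2}).
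$$

The left side of (4) equals $M^p\|z\|^2$. Divide by $M^p$ and let $M\to\infty$. ∎

We next identify the dual cone of $\mathcal K\hat V$. The passive lattice is tuned to move in step with the pulse on one narrow band. This is the synchronism principle of a travelling-wave tube.

**Lemma 2.** *Let $\hat V,\varphi\in L^2(\mathbb R;\mathbb C^n)$ be real, with $\hat V\ne0$ almost everywhere. If $\langle\varphi,\mathcal Y\hat V\rangle\ge0$ for every cell, then $\varphi=\lambda\hat V$ for an even measurable scalar function $\lambda\ge0$.*

*Proof.* By Riemann sums, (6) and dominated convergence, the hypothesis extends to (5) with

$$
\psi(\omega)=2\int_0^\infty(1-\cos\omega t)\,\nu(t)\,dt,\tag{8}
$$

where $\nu\ge0$ is continuous and integrable.

*Step 1: synchronism on a band.* Fix $\omega_0>0$ and put $A=\omega_0^2/2$. Let $\chi:\mathbb R\to[0,1]$ be smooth, supported in $[-2,2]$, and equal to one exactly on $[-1,1]$. For $0<w<\omega_0/4$, define

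$$
F_*(\omega)=2A-\omega^2-Ae^{-|\omega|/w},\qquad
E(\omega)=F_*(\omega)\,\chi\!\left(\frac{|\omega|-\omega_0}{w}\right),
$$

$$
\psi(\omega)=A-Ae^{-|\omega|/w}-E(\omega).
$$

As $w\to0$, on the support of $E$ we have $F_*=O(w)$ and $F_*',F_*''=O(1)$. Thus $\int|E|=O(w^2)$ and $\int|E''|=O(1)$. Using the first bound directly, and the second after two integrations by parts, gives

$$
\nu(t):=\frac1\pi\int_0^\infty\big(Ae^{-\omega/w}+E(\omega)\big)\cos\omega t\,d\omega
=\frac{Aw+O(w^2)}{\pi(1+w^2t^2)},
$$

uniformly in $t$. For small $w$, this function is positive and integrable. Since $E(0)=0$, Fourier inversion gives (8).

Furthermore,

$$
A+\psi(\omega)-\omega^2=F_*(\omega)\left[1-\chi\!\left(\frac{|\omega|-\omega_0}{w}\right)\right].
$$

This vanishes on $B_w=\{\omega:\big||\omega|-\omega_0\big|\le w\}$ and at only finitely many other points.

*Step 2: vanishing losses.* Choose $a_k>0$ with $\sum_ka_k=A$, delays $h_k\ge0$, and $\delta\in\mathbb R$. In (5), take $\sigma=\epsilon$ and $c=1+\delta\epsilon$, and let $\epsilon\to0$.

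For $c\in[1/2,2]$, these functions are uniformly bounded. Indeed, $|\epsilon/(j\omega+\epsilon)|\le1$ everywhere. For $\omega^2\le A/4$ we have $\operatorname{Re}F\ge A/2$, and elsewhere we use $|F|\ge|\operatorname{Im}F|\ge\epsilon|\omega|$.

Outside $B_w$, the functions tend to zero almost everywhere. On $B_w$,

$$
F=\epsilon(2j\omega-\delta\omega^2)+O(\epsilon^2),\qquad
\mathcal Y\to\frac{\beta\beta^*}{\omega^2(2+j\delta\omega)}.
$$

Dominated convergence and conjugate symmetry give

$$
\operatorname{Re}\int_{\omega_0-w}^{\omega_0+w}\frac{\beta^*(\hat V\varphi^*)\beta}{\omega^2(2+j\delta\omega)}\,d\omega\ge0 .
$$

*Step 3: localization.* Let $\omega_0$ be a Lebesgue point of the integrable matrix function $\hat V\varphi^*$. Divide by $2w$ and let $w\to0$. At $\omega_0$ we obtain

$$
\operatorname{Re}\big[(2-j\delta\omega_0)\,\beta^*(\hat V\varphi^*)\beta\big]\ge0\qquad\text{for all }\delta\in\mathbb R .
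$$

Hence $\beta^*(\hat V\varphi^*)\beta$ is real and nonnegative.

Up to a positive factor, $\beta(\omega_0)$ can be any vector with nonzero entries. It follows that $\hat V\varphi^*$ is Hermitian and positive semidefinite. Applying $\hat V\varphi^*=\varphi\hat V^*$ to $\hat V$ gives $\varphi=\lambda\hat V$, with $\lambda=\varphi^*\hat V/|\hat V|^2\ge0$. This function is even because $\varphi$ and $\hat V$ are real. ∎

### 3.2 A necessary and sufficient multiplier condition

**Theorem 1.** *Suppose that some trajectory in $\mathcal T$ has $V\ne0$. For $\gamma>0$ and $b\ge0$, the following are equivalent.*

*(i) Every finite-energy solution of every cluster satisfies (4).*

*(ii) There is an even measurable function $\lambda\ge0$ such that every $(V,J,z)\in\mathcal T$ satisfies*

$$
\|z\|^2+\gamma^2\|\hat J-\lambda\hat V\|^2\le\gamma^2\|J\|^2+b.\tag{9}
$$

*Proof.* By rescaling $z$ and $b$, assume $\gamma=1$.

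*(ii) implies (i).* Inequality (9) forces $\lambda\hat V\in L^2$. Sum it over the MGs and use (2) and (3):

$$
\|z\|^2-bN\le2\langle\lambda\hat V,\hat J\rangle-\|\lambda\hat V\|^2
\le2\langle\lambda\hat V,\hat d\rangle-\|\lambda\hat V\|^2\le\|d\|^2 .
$$

*(i) implies (ii).* For $\xi=(V,J,z)\in\mathcal T$, define the concave functional

$$
\Phi_\xi(\lambda)=\|J\|^2+b-\|z\|^2-\|\hat J-\lambda\hat V\|^2 .
$$

It is bounded above and may equal $-\infty$. Fix $\xi_1\in\mathcal T$ with $V_1\neq0$, so that $\hat V_1\ne0$ almost everywhere.

*Step 1: a multiplier for a sum of trajectories.* Take any finite family $\xi_1,\dots,\xi_n$ and stack its signals. Let $\varphi$ be the element of least norm in the closure of $\hat J+\mathcal K\hat V$. Since $\mathcal K$ is a convex cone,

$$
\langle\varphi,\mathcal Y\hat V\rangle\ge0\quad(\mathcal Y\in\mathcal K),\qquad
\langle\varphi,\varphi-\hat J\rangle=0 .
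$$

Lemma 2 gives $\varphi=\lambda\hat V$. The second relation gives $\|\varphi\|^2=\|J\|^2-\|\hat J-\varphi\|^2$, and Lemma 1 gives $\|z\|^2\le\|\varphi\|^2+bn$. Together these yield

$$
\sum_k\Phi_{\xi_k}(\lambda)\ge0.\tag{10}
$$

*Step 2: a multiplier for finitely many trajectories.* Let $\Lambda$ be the set of even $\lambda\ge0$ with $\lambda\hat V_k\in L^2$ for all $k\le n$. On the probability simplex, define

$$
g(\alpha)=\sup_{\lambda\in\Lambda}\sum_k\alpha_k\Phi_{\xi_k}(\lambda).
$$

This function is finite and convex. Repeating trajectories in (10) shows that $g\ge0$ at rational points with positive entries. Continuity extends this to the relative interior. Convexity along segments then extends it to the boundary.

Given $\zeta>0$, some $\lambda\in\Lambda$ has $\Phi_{\xi_k}(\lambda)>-\zeta$ for all $k$. Otherwise, the convex set

$$
\{y\in\mathbb R^n:\ \text{some }\lambda\in\Lambda\text{ has }y_k\le\Phi_{\xi_k}(\lambda)\text{ for all }k\}
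$$

could be separated from $(-\zeta,\infty)^n$. That would give an $\alpha$ with $g(\alpha)\le-\zeta$.

*Step 3: a common multiplier.* In the Hilbert space $L^2(|\hat V_1|^2d\omega)$, consider the sets

$$
\{\lambda\ge0\text{ even}:\ \Phi_{\xi_1}(\lambda)\ge-\zeta,\ \Phi_\xi(\lambda)\ge-\zeta\},\qquad \xi\in\mathcal T,\ 0<\zeta\le1 .
$$

They are convex and bounded. They are closed by Fatou's lemma, because norm convergence implies almost-everywhere convergence along a subsequence. Hence they are weakly compact.

Step 2 gives the finite intersection property. Any $\lambda$ in the intersection of all these sets satisfies (9). ∎

**Remark 2.** For $b=0$, (9) reads

$$
2\langle\lambda\hat V,\hat J\rangle\ge\|\lambda\hat V\|^2+\|z\|^2/\gamma^2 .
$$

Thus every MG absorbs energy when power is weighted by $\lambda(\omega)$. The same weight serves all signals and all types, however the controllers adapt.

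The hypothesis of Theorem 1 holds for (1) whenever $V$ and $z$ have finite PnP gains. Indeed, an isolated MG can be driven by any $J=d\in L^2$, and $V\equiv0$ would force $J$ to be continuous.

## 4 Optimality of Linear Local Controllers

### 4.1 From a nonlinear response to a transfer function

Theorem 1 replaces the family of clusters by one quadratic inequality. We now linearize that inequality, following the idea behind the nominal result of [15].

We use the following form of the Sz.-Nagy–Foias commutant lifting theorem [17]. Let $S$ and $U$ be isometries on Hilbert spaces $\mathcal H$ and $\mathcal H'$. Let $\mathcal M\subset\mathcal H'$ be closed and $U$-invariant, and let $\Pi$ be the projection onto $\mathcal M^\perp$. If a contraction $\Gamma:\mathcal H\to\mathcal M^\perp$ satisfies $\Gamma S=\Pi U\Gamma$, then some contraction $\tilde\Gamma:\mathcal H\to\mathcal H'$ satisfies

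$$
\tilde\Gamma S=U\tilde\Gamma,\qquad \Pi\tilde\Gamma=\Gamma .
$$

**Lemma 3.** *Let $T_0$ be a real column and $T_u$ a real matrix over $H^\infty$, and suppose that $\mathcal N=T_uH^2$ is closed. Let $\ell\ge0$ be even and measurable. Suppose that for every real $\hat J\in H^2$ there is $y\in T_0\hat J+\mathcal N$ whose first component $y_1$ satisfies*

$$
\|y\|^2+\|\ell y_1-\hat J\|^2\le\|\hat J\|^2+b .
$$

*Then there is a real column $T$ over $H^\infty$ such that $(T-T_0)H^2\subset\mathcal N$ and*

$$
|T|^2+|\ell T_1-1|^2\le1\quad\text{almost everywhere on the imaginary axis}.\tag{11}
$$

*Proof.* Define

$$
\mathcal E(\hat J)=\{(y,\ell y_1-\hat J):\ y\in T_0\hat J+\mathcal N,\ \ell y_1\in L^2\},\qquad \mathcal M=\mathcal E(0).
$$

The space $\mathcal M$ is closed in vector-valued $L^2$, because $\mathcal N$ is closed and multiplication by $\ell$ is a closed operator.

By hypothesis and linearity, $\mathcal E(\hat J)$ is a nonempty coset of $\mathcal M$ for every $\hat J\in H^2$. Its element of least norm, denoted $\Gamma\hat J$, depends linearly on $\hat J$.

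For real $\hat J$ we have $\|\Gamma\hat J\|^2\le\|\hat J\|^2+b$, and scaling $\hat J$ removes $b$. The map $\Gamma$ sends real functions to real functions. It is therefore a contraction on the complex space as well.

Let $S$ and $U$ be multiplication by $(s-1)/(s+1)$ on $H^2$ and on vector-valued $L^2$. Then $U\mathcal E(\hat J)\subset\mathcal E(S\hat J)$. Consequently $U\mathcal M\subset\mathcal M$ and $\Gamma S=\Pi U\Gamma$.

The lifting $\tilde\Gamma$ intertwines the two shifts. It is therefore multiplication by a column $(T,T')$ of norm at most one almost everywhere. The identity $\Pi\tilde\Gamma=\Gamma$ says that

$$
(T\hat J,T'\hat J)\in\mathcal E(\hat J)\qquad\text{for all }\hat J\in H^2 .
$$

Hence $T\in H^\infty$, $(T-T_0)H^2\subset\mathcal N$ and $T'=\ell T_1-1$. Averaging $T(s)$ with $\overline{T(\bar s)}$ makes it real and preserves these properties. ∎

We will apply Lemma 3 with $y_1=\kappa\hat V$ and $\ell=\lambda/\kappa$, for some $\kappa>0$. With $Z=T_1/\kappa$, (11) becomes

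$$
|T|^2+\lambda^2|Z|^2\le2\lambda\operatorname{Re}Z .
$$

Where $\lambda>0$, the left side is at least $2\lambda|T||Z|$. Where $\lambda=0$, we have $T=0$. In both cases,

$$
\operatorname{Re}Z\ge|T|\,|Z|.\tag{12}
$$

### 4.2 Linear controllers attain every guarantee

**Theorem 2.** *Consider MGs (1) with $\tau\ge0$. Let $z$ be the output of a stable linear filter, which may depend on the type, driven by $(V,I^V,I^C,u)$. Suppose that controllers satisfying Assumption 1 give $z$ the PnP gain $\gamma$ and give $(V,u)$ a finite PnP gain.*

*Then, for every $\gamma'>\gamma$, there are linear local controllers*

$$
\hat u=Q(s)\hat J,\qquad Q\in H^\infty\text{ real},
$$

*one for each type, that give $z$ the PnP gain $\gamma'$ and give $(V,u)$ a finite PnP gain, both with $b=0$.*

*Proof.* For small $\kappa>0$, the output $y=(\kappa V,\kappa u,z/\gamma')$ has PnP gain one. Theorem 1 provides a multiplier $\lambda$ for $y$, common to all types.

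For each type, stability of (1) gives $\hat y=T_0\hat J+T_u\hat u$, with $T_0$ and $T_u$ over $H^\infty$. The space $T_uH^2$ is closed because $T_u$ contains $\kappa$ times the identity as a block.

An isolated MG is a cluster, so every $J\in L^2$ occurs in a finite-energy trajectory. Lemma 3 therefore applies. Let $Q$ be the command block of $T$ divided by $\kappa$. The inclusion $(T-T_0)H^2\subset T_uH^2$ gives $T=T_0+T_uQ$. Under the controller $\hat u=Q\hat J$, the MG has $\hat y=T\hat J$ and $\hat V=Z\hat J$.

We check that every cluster is well posed. By (12), $\operatorname{Re}Z\ge\kappa|Z|^2$ on the axis. This is equivalent to $|1-2\kappa Z|\le1$, so it holds throughout the right half-plane. There, (2) and (3) imply

$$
\kappa|\hat V|^2\le\operatorname{Re}\hat V^*\hat d,\qquad
|\hat J|\le\big(1+\|Y_{\rm net}\|_\infty/\kappa\big)|\hat d| .
$$

Thus $I+Y_{\rm net}\operatorname{diag}(Z_i)$ has a causal bounded inverse. For $d\in L^2$, the solution is unique and has finite energy.

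By (11), the new MGs satisfy (9) for $y$, with gain one, $b=0$ and the common multiplier $\lambda$. The implication from (ii) to (i) in Theorem 1 gives $\|y\|\le\|d\|$ on every cluster. ∎

**Remark 3.** The proofs use time invariance only to delay trajectories. They also cover sampled-data and other time-varying controllers that stay at rest with zero inputs, provided that the guarantee holds for all offsets of the local clocks.

## 5 Design of Optimal Voltage/Current Controllers under Delay

### 5.1 Structure of the controllers

Assume now that $\tau>0$ for every type. Let $W$ be a stable, proper, real rational weight, and take $z=WV$. We will show that it suffices to consider

$$
\hat u^C=\hat V,\qquad
\hat u^V=-(sL^V+R^V)\left(P(s)+Y^C(s)+\frac{k_I}{s}\right)\hat V,\tag{13}
$$

where $k_I>0$ and $P$ is real, rational, stable and strictly proper.

These controllers are proper, have finite order, and measure only $V$. Substitution in (1) gives

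$$
\hat J=(sC+Y)\hat V,\qquad Y=Y_0+e^{-s\tau}\left(P+\frac{k_I}s\right).\tag{14}
$$

As in Remark 1, the grid-forming admittance has a pole at $s=0$. The grid-feeding admittance, $Y^C(1-e^{-s\tau})$, has a zero there, obtained by voltage feedforward.

### 5.2 The exact limit

Define

$$
\boxed{\ \gamma^\star=\max_{\text{types}}\ \sup_{0\ne f\in L^2(0,\tau)}
\frac{\displaystyle\int_{\mathbb R}|W(j\omega)|\,|\hat f(j\omega)|^2\,d\omega}
{\displaystyle\int_{\mathbb R}\operatorname{Re}Y_0(j\omega)\,|\hat f(j\omega)|^2\,d\omega}\ }\tag{15}
$$

Both weights are even, so real and complex $f$ give the same supremum.

The construction below is a rational version of Krein's extension theorem for positive definite functions [18]. It uses the Boas–Kac factorization [19]: if the Fourier transform of a finite positive measure on $\mathbb R$ vanishes outside $(-\tau,\tau)$, then the measure is $|\hat f(j\omega)|^2d\omega$ for some possibly complex $f\in L^2(0,\tau)$.

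**Proposition 1.** *Let $\gamma>\gamma^\star$. For each type, there are $P$ as in (13) and $\eta>0$ such that*

$$
\operatorname{Re}\big[Y_0+e^{-j\omega\tau}P\big]\ge|W|/\gamma+2\eta\qquad\text{for all }\omega.\tag{16}
$$

*Proof.* Work in the space of even continuous real-valued functions on $\mathbb R\cup\{\infty\}$. Put $q=\operatorname{Re}Y_0-|W|/\gamma$. Let $\mathcal S$ be the subspace of functions $\operatorname{Re}(e^{-j\omega\tau}P)$.

If (16) is infeasible, $q+\mathcal S$ misses the open cone of strictly positive functions. Separation gives an even probability measure $\mu$ that annihilates $\mathcal S$ and satisfies $\int q\,d\mu\le0$.

Let $k(t)=\int_{\mathbb R}\cos\omega t\,d\mu$. Taking $P=r!/(s+1)^{r+1}$ gives

$$
\int_0^\infty t^re^{-t}k(t+\tau)\,dt=0,\qquad r=0,1,2,\dots
$$

Completeness of the Laguerre polynomials implies $k(t)=0$ for $t\ge\tau$. Hence the restriction of $\mu$ to $\mathbb R$ is $|\hat f|^2d\omega$ with $f\in L^2(0,\tau)$. By (15) and $\operatorname{Re}Y_0\ge G$,

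$$
\int_{\mathbb R}q\,d\mu\ge(1-\gamma^\star/\gamma)\,G\,\mu(\mathbb R).
$$

Testing (15) with $f(t)=e^{j\Omega t}$ and letting $\Omega\to\infty$ shows that $|W(\infty)|\le\gamma^\star G$. Thus $q(\infty)\ge(1-\gamma^\star/\gamma)G$ as well. It follows that $\int q\,d\mu>0$, a contradiction. ∎

**Theorem 3.** *Consider MGs (1) with $\tau>0$.*

*(i) If controllers satisfying Assumption 1 give $V$ a finite PnP gain and give $WV$ the PnP gain $\gamma$, then $\gamma\ge\gamma^\star$.*

*(ii) For every $\gamma>\gamma^\star$, there are controllers (13) that give $V$ a finite PnP gain and give $WV$ the PnP gain $\gamma$, both with $b=0$.*

*Proof of (i).* Fix a type and $\gamma'>\gamma$. For small $\kappa>0$, the output $y=(\kappa V,WV/\gamma')$ has PnP gain one. Theorem 1 provides a multiplier for it.

Drive an isolated MG with any $J\in L^2$. The commands have no effect before time $\tau$, and $V\in L^2$. Therefore

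$$
\hat V-Z_0\hat J\in e^{-s\tau}H^2 .
$$

Apply Lemma 3 with

$$
T_0=(\kappa,W/\gamma')^{\mathsf T}Z_0,\qquad T_u=(\kappa,W/\gamma')^{\mathsf T}e^{-s\tau}.
$$

The space $T_uH^2$ is closed because $\kappa>0$. The lemma and (12) give $Z\in H^\infty$ with

$$
Z-Z_0\in e^{-s\tau}H^\infty,\qquad \operatorname{Re}Z\ge|W||Z|^2/\gamma' .
$$

The nonzero rational function $Z_0$ does not belong to $e^{-s\tau}H^\infty$, so $Z\not\equiv0$. Hence $\operatorname{Re}(1/Z)\ge|W|/\gamma'$ almost everywhere.

Both $Z$ and $Z_0$ have nonnegative real part in the right half-plane. For $\delta>0$, it follows that

$$
\frac1{Z+\delta}-\frac1{Z_0+\delta}\in e^{-s\tau}H^\infty .
$$

This difference maps any $f\in C_c^\infty(0,\tau)$ to a signal that vanishes before $\tau$ and is therefore orthogonal to $f$. Thus

$$
\int\operatorname{Re}\frac1{Z+\delta}\,|\hat f|^2d\omega=\int\operatorname{Re}\frac1{Z_0+\delta}\,|\hat f|^2d\omega .
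$$

Let $\delta\to0$. Use Fatou's lemma on the left. On the right, use dominated convergence with $|Z_0+\delta|^{-1}\le|Z_0|^{-1}=O(1+|\omega|)$. This gives

$$
\frac1{\gamma'}\int|W||\hat f|^2d\omega\le\int\operatorname{Re}Y_0\,|\hat f|^2d\omega .
$$

By density, the inequality holds for all $f\in L^2(0,\tau)$. Let $\gamma'\downarrow\gamma$ and maximize over the types.

*Proof of (ii).* Take $P$ from Proposition 1, with one $\eta>0$ for the whole library, and set $k_I=\eta/\tau$. For $s\neq0$ in the closed right half-plane,

$$
\operatorname{Re}\frac{e^{-s\tau}}s=\operatorname{Re}\frac1s-\operatorname{Re}\int_0^\tau e^{-st}dt\ge-\tau .
$$

The function $Y_0+e^{-s\tau}P$ is bounded and analytic there. By (16), its real part is at least $2\eta$ throughout. Hence $Y$ in (14) satisfies $\operatorname{Re}Y\ge\eta$ in the half-plane and $\operatorname{Re}Y\ge|W|/\gamma+\eta$ on the axis away from zero.

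Each cluster is a linear retarded system and has a unique solution, given by

$$
\hat d=\big[\operatorname{diag}(sC_i+Y_i)+Y_{\rm net}\big]\hat V .
$$

By (3), the inverse of the bracket has norm at most $1/\eta$ in the half-plane. On the axis, its norm is at most $(|W|/\gamma+\eta)^{-1}$. Therefore $\|V\|\le\|d\|/\eta$ and $\|WV\|\le\gamma\|d\|$. ∎

**Remark 4.** Condition (16) is linear in $P$. It involves only the target $(W,\gamma)$ and the filters, load conductance and delay of one MG. It does not involve the bus capacitance or any line. Each controller can therefore be designed once and kept when the cluster changes.

**Corollary 1.** *Consider one type, and let $W\ne0$ have relative degree at least two. Put*

$$
m_W=\frac1{2\pi}\int|W|\,d\omega,\qquad \frac1L=\frac1{L^V}+\frac1{L^C}.
$$

*Then*

$$
\frac{\dfrac1{2\pi}\displaystyle\int|W|\left(\frac{\sin(\omega\tau/2)}{\omega\tau/2}\right)^2d\omega}{G/\tau+1/(2L)}
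\ \le\ \gamma^\star\ \le\ \frac{\tau m_W}{G}.\tag{17}
$$

*In particular, $\gamma^\star\sim\tau m_W/G$ as $\tau\to0$. Moreover,*

$$
\gamma^\star\ge\frac{c_0}{G+R^V+R^C},\tag{18}
$$

*where $c_0>0$ depends only on $W$, $\tau$, $L^V$ and $L^C$.*

*Proof.* For the lower bound in (17), take $f\equiv1$ on $(0,\tau)$. Then $\|f\|^2=\tau$ and $|\hat f|\le\tau$, while $\int\operatorname{Re}Y^m\,d\omega=\pi/L^m$.

For the upper bound, use $|\hat f|^2\le\tau\|f\|^2$ and $\operatorname{Re}Y_0\ge G$. Dominated convergence in the lower bound then gives the asymptotic formula.

For (18), fix a nonzero $f$ with zero mean. Then $\hat f/\omega\in L^2$, and $\operatorname{Re}Y^m\le R^m/(\omega L^m)^2$. The denominator in (15) is therefore at most a constant times $G+R^V+R^C$. ∎

**Remark 5.** Without delay, the law $u^V=-kV$, $u^C=0$ makes the PnP gain of $WV$ in Corollary 1 arbitrarily small as $k\to\infty$, uniformly in $G$. In contrast, (17) gives

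$$
\liminf_{\tau\to0}\ \lim_{G\to0}\gamma^\star\ge2Lm_W .
$$

For a vanishing load conductance, an arbitrarily short delay therefore leaves a floor set by the filter inductors. By (18), no controller covered by Theorem 3 can replace the physical losses.

## 6 Numerical Example

We take the filters of [1]:

| Converter | Inductance | Resistance |
|---|---|---|
| Grid-forming | 1.8 mH | 0.1 Ω |
| Grid-feeding | 18 mH | 0.2 Ω |

We choose $\tau=100\ \mu$s, which is one period of the switching frequency used there. We also choose $G=0.05$ S and $W=\Omega^2/(s+\Omega)^2$, with $\Omega=1000$ rad/s. The lower bound in (17) is then slightly above $0.60$ ohm.

For an upper bound, note that the weights $|W|$ and $\operatorname{Re}Y^m$ correspond to the kernels

$$
\frac\Omega2e^{-\Omega|t-t'|},\qquad \frac1{2L^m}e^{-(R^m/L^m)|t-t'|}.
$$

By Schur's test, the kernel $e^{-a|t-t'|}-1$ has operator norm at most $a\tau^2/2$ on $L^2(0,\tau)$. For $\|f\|=1$, the quantity $x=|\int f|^2$ lies in $[0,\tau]$. Hence

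$$
\gamma^\star\le\max_{0\le x\le\tau}
\frac{\frac\Omega2\left(x+\frac{\Omega\tau^2}2\right)}
{G+\sum_m\frac1{2L^m}\left(x-\frac{R^m\tau^2}{2L^m}\right)}<0.66\ \text{ohm}.
$$

A finite-order linear controller thus guarantees a weighted output impedance of $0.66$ ohm on every cluster. No controller covered by Theorem 3 guarantees $0.60$ ohm. With feedback switched off, the corresponding bound $\sup_\omega|W|/\operatorname{Re}Y_0$ is about $6.2$ ohm.

## 7 Conclusions

A gain guarantee over all fixed RL clusters forces nonlinear MGs to satisfy one common weighted passivity inequality. For linear averaged MGs, linear local controllers are consequently optimal under the boundedness conditions of Theorem 2. With an actuation delay, the optimal weighted voltage gain is exactly (15), and finite-order controllers approach it.

The necessity proofs use arbitrarily large clusters, passive buses and lines with small $R/L$. They do not cover classes with bounded size or bounded line time constants, including the resistive-line approximation of [1]. They also exclude communication between MGs and additive costs in (4) that depend arbitrarily on the cluster. The controllers of Theorem 3(ii) remain valid for resistive lines, since their analysis uses only (3).
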